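\documentclass[12pt,letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\SSE}{\mathsf{SSE}}

\begin{document}

\title{\Large Restricted type II maximum likelihood priors \\ for all log-concave regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayes factors are sensitive to the prior covariance matrix of the regression coefficients. For the normal linear model, Pe\~na and Berger chose this matrix by maximizing the marginal likelihood above the unit-information bound, and found that the maximizer is the bound plus a matrix of rank at most one. We prove that this structure holds exactly for every integrable log-concave likelihood, any positive definite lower bound, and general convex upper restrictions. This covers logistic, probit and Poisson regression, as well as linear models with log-concave errors of unknown scale. The marginal likelihood can have several local maxima, but all of them lie on a single curve of solutions to convex problems, and $J+1$ points of the curve give the global maximum within a factor $1+4/J^2$ in any dimension. When the only restriction is a sufficiently vague lower bound, the maximizer is unique and EM finds it from every starting value. We also give a finite-sample comparison with BIC, a sharp rank bound for several responses, and an explicit solution for the normal model under two-sided bounds.
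\end{abstract}

\section{Introduction}

This article is concerned with type II maximum likelihood (type II ML; \citealp{good}) for the covariance matrix of a normal prior. Given a likelihood $\ell(\theta)$ for $p$ regression coefficients and a class $\C$ of covariance matrices, the method uses the prior $N_p(0_p,\widehat W)$, where
\begin{equation}\label{eq:problem}
\widehat W\in\arg\max_{W\in\C} m(W),\qquad m(W)=\int \ell(\theta)\,N_p(\theta\mid 0_p,W)\dd\theta .
\end{equation}
\citet{pb} solved this problem for the normal linear model with $n$ observations, $p_0$ common predictors, $\theta=\beta/\sigma$, and $\C=\{W: W\succeq n(X'X)^{-1}\}$, where $\succeq$ is the positive semidefinite order. Their Proposition 1 states that
\begin{equation}\label{eq:pb}
\widehat W=n(X'X)^{-1}+\max\left\{0,\frac{n-p_0-1}{\SSE}-\frac{n+1}{\widehat\beta'X'X\widehat\beta}\right\}\widehat\beta\widehat\beta' ,
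\end{equation}
with $\widehat\beta$ the least squares estimate and $\SSE$ the residual sum of squares. They went on to show that the resulting Bayes factors lie between those of the unit-information prior and those of BIC \citep{schwarz}, and are often near the latter.

Their result concerns a model in which $m(W)$ has a closed form. Most regression models offer no such expression, and \eqref{eq:problem} is then a nonconcave problem in $p(p+1)/2$ variables. Empirical Bayes model selection for generalized linear models has accordingly relied on Laplace approximations and on estimating the scale of a fixed matrix \citep{hy,wg,lc}, in the manner of \citet{gf}. The exact solutions for unstructured matrices that we know of, such as \eqref{eq:pb} and those in \citet{aao} and \citet{tfb}, all require normal likelihoods.

Our main finding is that the form of \eqref{eq:pb} is a consequence of log-concavity. For every integrable log-concave likelihood, type II ML inflates the lower bound in at most one direction, and this remains true under upper restrictions. When only a lower bound is imposed, an analogue of \eqref{eq:pb} identifies the direction and the amount of inflation. It has a unique solution if the bound is vague enough, in a sense that allows $p$ to be as large as $n$ (Proposition~\ref{prop:main}).

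The second finding is that the problem has a hidden convexity, even when $m$ is multimodal. It reduces exactly to a search over one scalar, each value of which indexes a strictly convex problem in $p$ variables (Proposition~\ref{prop:path}). The tools behind the two results come from convex geometry: the theorem of \citet{prekopa}, the convexity theorem of \citet{busemann} and \citet{ball}, and a Poincar\'e inequality of \citet{klartag}.

Section~\ref{sec:main} presents these results and their consequences for model selection and estimation. Section~\ref{sec:groups} treats several groups or responses and recovers \eqref{eq:pb} as a special case. Section~\ref{sec:upper} solves the normal problem with an upper bound, and Section~\ref{sec:conc} concludes. Proofs are in the supplementary material that follows the text.

\section{Type II ML priors in log-concave models}\label{sec:main}

\subsection{Derivation of the prior}

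The data are fixed, and $\ell:\R^p\to[0,\infty)$ is the likelihood after any nuisance parameters have been integrated out. Our assumption is
\begin{equation}\tag{LC}
\ell \text{ is log-concave, and } 0<Z=\int\ell(\theta)\dd\theta<\infty .
\end{equation}
No smoothness is required. We write $\bar\theta$ and $S$ for the mean and covariance matrix of $\ell/Z$, the posterior under a flat prior.

Let $X_0\in\R^{n\times p_0}$ hold the common predictors and $X\in\R^{n\times p}$ the remaining ones, with rows $x_{0i}'$ and $x_i'$ and coefficients $\beta_0$ and $\beta$. Since marginalization preserves log-concavity, (LC) holds in the following two families.
\begin{itemize}
\item \emph{Logistic, probit and Poisson regression}, with $\theta=\beta$ and a flat prior on $\beta_0$. The log-likelihood is concave. If the maximum likelihood estimate exists and is unique, the likelihood decays exponentially and is integrable.
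\item \emph{Linear models} $Y=X_0\beta_0+X\beta+\sigma\epsilon$, whose independent errors have a positive log-concave density $f$ (normal, logistic, asymmetric Laplace, and so on). Take $\pi(\beta_0,\sigma^2)\propto1/\sigma^2$ and $\theta=\beta/\sigma$, so that the prior in \eqref{eq:problem} is $\beta\mid\sigma^2\sim N_p(0_p,\sigma^2W)$. In the parameters $\tau=1/\sigma$ and $\theta_0=\beta_0/\sigma$ of \citet{olsen} and \citet{pratt},
$$
\ell(\theta)\propto\int_0^\infty\!\!\int \tau^{n-p_0-1}\prod_{i=1}^n f(\tau y_i-x_{0i}'\theta_0-x_i'\theta)\dd\theta_0\dd\tau .
$$
If $(Y,X_0,X)$ has full column rank, the integrand is log-concave and integrable in $(\tau,\theta_0,\theta)$. Normal errors give the setting of \citet{pb}.
\end{itemize}

Fix a lower bound $L\succ0$, and let $\C_L=\{W:W\succeq L\}$. We call a nonempty set $\C\subset\C_L$ \emph{admissible} if it is closed and convex, and if $W_1\in\C$ whenever $L\preceq W_1\preceq W$ for some $W\in\C$. The set $\C_L$ is admissible. So is any nonempty subset obtained by adding a bound $W\preceq U$, a bound on the trace, or upper bounds on the variances of chosen contrasts.

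Let $\mu_W$ and $\Sigma_W$ be the posterior mean and covariance matrix under $N_p(0_p,W)$. Lemma~\ref{lem:cov} in the supplement shows that $0\prec\Sigma_W\prec W$, so we can define
$$
\Gamma_W=(\Sigma_W^{-1}-W^{-1})^{-1},\qquad b_W=\Gamma_W\Sigma_W^{-1}\mu_W .
$$
These are the center and covariance matrix of the normal likelihood that would produce the same posterior moments, as in expectation propagation \citep{minka}. In a normal linear model with known $\sigma=1$ and $X_0'X=0$, they are $\widehat\beta$ and $(X'X)^{-1}$ for every $W$. Finally, the EM update \citep{dlr} on $\C_L$ is
$$
\mathcal T(W)=L+L^{1/2}\left\{L^{-1/2}(\Sigma_W+\mu_W\mu_W')L^{-1/2}-I_p\right\}_+L^{1/2},
$$
where $\{\cdot\}_+$ replaces negative eigenvalues by zero.

\begin{proposition}\label{prop:main}
Assume (LC).
\begin{enumerate}
\item[(a)] On any admissible $\C$, the maximum of $m$ is attained, and every local maximizer has the form $L+vv'$ with $v\in\R^p$.
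\item[(b)] Every local maximizer on $\C_L$ solves
\begin{equation}\label{eq:fixed}
W=L+\max\left\{0,\,1-\frac{1}{b_W'(L+\Gamma_W)^{-1}b_W}\right\}b_Wb_W' ,
\end{equation}
with the convention $1/0=\infty$.
\item[(c)] If $L\succeq100\,S$ and $\tr(L^{-1}S)\le1$, then \eqref{eq:fixed} has exactly one solution. It is the global maximizer on $\C_L$, and the iterates of $\mathcal T$ converge to it from every starting point in $\C_L$.
\end{enumerate}
\end{proposition}

The choice $L=nS$ is a unit-information bound in which $S^{-1}$ measures the information in the sample. It satisfies the conditions of part (c) for all data satisfying (LC), as soon as $n\ge\max\{p,100\}$. The next example shows that the hypotheses of the proposition cannot simply be dropped.

\begin{example}\label{ex:counter}
(Full rank and multiple modes) Take $\ell(\theta)=\lVert\theta\rVert^2e^{-\lVert\theta\rVert^2/2}$, which is not log-concave. If $u_1,\dots,u_p$ are the eigenvalues of $(I_p+W)^{-1}$ and $\bar u$ is their average, then
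$$
m(W)=\prod_iu_i^{1/2}\sum_i(1-u_i)\le p\,\bar u^{p/2}(1-\bar u),
$$
with equality only if the $u_i$ coincide. The right side is maximized at $\bar u=p/(p+2)$. With $L=I_p/p$ we therefore get $\widehat W=2I_p/p$, and $\widehat W-L$ has rank $p$.

Now take $p=1$, $L=\delta^3$, and $\ell(\theta)=e^\theta1\{-\delta\le\theta\le3\}$, which satisfies (LC). As $\delta\downarrow0$, we have $m(\delta^3)\to1$, $m(\delta)\to1/2$ and $m(1)\to e^{1/2}\{\Phi(2)-\Phi(-1)\}>1$. For small $\delta$, there is one local maximum in $[\delta^3,\delta)$ and another in $(\delta,\infty)$.
\end{example}

To find the global maximum without the conditions in part (c), we split the prior in two. A draw from $N_p(0_p,L+vv')$ is a draw from $N_p(zv,L)$ with $z$ standard normal. Conditioning on the sign of $z$ gives two skew-normal distributions \citep{adv}. With $\phi$ the standard normal density, define
\begin{equation}\label{eq:rho}
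\frac1{\rho(v)}=\int_0^\infty\!\!\int\ell(\theta)\,N_p(\theta\mid zv,L)\,\phi(z)\dd\theta\dd z ,
\end{equation}
so that $m(L+vv')=1/\rho(v)+1/\rho(-v)$.

\begin{proposition}\label{prop:path}
Assume (LC), let $\C$ be admissible, and put $K=\{v:L+vv'\in\C\}$.
\begin{enumerate}
\item[(a)] The set $K$ is closed and convex, and $\rho$ is strictly convex. For each $\alpha\in[0,1/2]$, the problem
\begin{align*}
&\mathrm{minimize}\ \ (1-\alpha)^2\rho(v)+\alpha^2\rho(-v)\\
&\mathrm{subject\ to}\ \ v\in K
\end{align*}
has a unique solution $v_\alpha$.
\item[(b)] Every local maximizer of $m$ on $\C$, and in particular every global maximizer, equals $W_\alpha=L+v_\alpha v_\alpha'$ for some $\alpha\in(0,1/2]$.
\item[(c)] For any integer $J\ge1$ and $\alpha_j=j^2/(2J^2)$,
$$
\max_{W\in\C}m(W)\le\left(1+\frac4{J^2}\right)\max_{0\le j\le J}m(W_{\alpha_j}).
$$
\end{enumerate}
\end{proposition}

For instance, 21 convex problems determine the maximized marginal likelihood to within one percent, whatever the dimension, the data and the restrictions. In general $\rho$ must be evaluated by numerical integration, as must $m$ itself.

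\subsection{Model uncertainty and BIC}

For the rest of this section, $\C=\C_L$. Each $N_p(0_p,W)$ with $W\succeq L$ is a mixture of translates of $N_p(0_p,L)$, so
$$
m(L)\le m(\widehat W)\le\max_{x}\int\ell(\theta)\,N_p(\theta\mid x,L)\dd\theta .
$$
The right side estimates the prior mean, and corresponds to the prior that \citet{raftery} associated with BIC. Thus null-based Bayes factors retain the intermediate position found by \citet{pb}. We can locate them much more precisely. Put
$$
d^2=\bar\theta'L^{-1}\bar\theta,\qquad\varepsilon=\tr(L^{-1}S),\qquad
\chi(s)=\begin{cases}s&\text{if }s\le1,\\1+\log s&\text{if }s>1.\end{cases}
$$

\begin{proposition}\label{prop:bic}
Under (LC),
\begin{equation}\label{eq:bic}
-2\log m(\widehat W)=-2\log Z+\log|2\pi L|+\chi(d^2)+R,\qquad -2e\,\varepsilon\le R\le\varepsilon .
\end{equation}
The same statement holds with $\widehat W$ replaced by $\widetilde W=L+\max\{0,1-d^{-2}\}\bar\theta\bar\theta'$. Moreover,
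\begin{equation}\label{eq:lb}
0\le2\log\{m(\widehat W)/m(L)\}\le d^2-\chi(d^2)+(1+2e)\varepsilon .
\end{equation}
\end{proposition}

The function $\chi$ comes from the maximization over a normal prior variance in \citet{els}. When $L=nS$, equation \eqref{eq:bic} reads
$$
-2\log m(\widehat W)=-2\log\ell^\ast+p\log n+\chi(d^2)+R,\qquad|R|\le2e\,p/n .
$$
Here $\ell^\ast=Z|2\pi S|^{-1/2}$ is the height of the normal curve with the same mass and covariance matrix as $\ell$. It equals $\max\ell$ when $\ell$ has a normal shape, and is the quantity that Laplace's method approximates by $\max\ell$ otherwise. The first two terms are therefore BIC with $\ell^\ast$ in place of the maximized likelihood. Type II ML departs from them by a term that grows only logarithmically with the effect size, and by a remainder of order $p/n$.

The bound \eqref{eq:lb} also transfers consistency. Consider finitely many models with fixed positive prior probabilities, each with its own $L$ and $\widehat W$. If $d$ and $\varepsilon$ are bounded in probability for each model, the type II ML priors are model selection consistent exactly when the priors $N_p(0_p,L)$ are.

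\subsection{Estimation and prediction}

In the normal model, \citet{pb} observed that their posterior mean escapes the bias of the unit-information prior when the signal is strong. There is an exact counterpart for binary and count data. Let $\eta=\E(Y\mid\beta_0,\beta)$ and $\mathsf P_X=X(X'X)^{-1}X'$, so that the likelihood equations for $\beta$ are $\mathsf P_X(Y-\eta)=0_n$.

\begin{proposition}\label{prop:score}
Consider logistic or Poisson log-linear regression with a flat prior on $\beta_0$ and a unique maximum likelihood estimate. If $L=g(X'X)^{-1}$ with $g>0$, the type II ML posterior satisfies
$$
\left\lVert\E\{\mathsf P_X(Y-\eta)\mid Y\}\right\rVert^2<1/g .
$$
Under the prior $N_p(0_p,L)$, the left side equals $\lVert X\mu_L\rVert^2/g^2$.
\end{proposition}

With $g=n$, the posterior predictions thus solve the likelihood equations to within $n^{-1/2}$, uniformly over the data. Under the fixed prior, the discrepancy grows with the estimated coefficients.

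\section{Several groups or responses}\label{sec:groups}

Suppose that $q$ coefficient vectors $\theta_1,\dots,\theta_q$ are a priori independent $N_p(0_p,W)$, and let $m(W)$ be the marginal likelihood. We require (LC) for the joint likelihood on $\R^{pq}$, which need not factorize. One example is a generalized linear model with random coefficients in $q$ groups.

Another is multivariate regression, $Y=X_0B_0+XB+\mathcal E$ with $X_0'X=0$ and independent $N_q(0_q,\Omega)$ rows in $\mathcal E$. We take $\pi(B_0,\Omega)\propto|\Omega|^{-(q+1)/2}$ and $\mathrm{vec}(B)\mid\Omega\sim N_{pq}(0,\Omega\otimes W)$, and assume that $(Y,X_0,X)$ has full column rank. The $\theta_j$ are the columns of $B\Lambda$, where $\Omega^{-1}=\Lambda\Lambda'$ is the Cholesky factorization. With $\widehat B$ the least squares estimate and $E$ the matrix of residual sums of squares and products, put
$$
\nu=n-p_0,\qquad A=L+(X'X)^{-1},\qquad\Psi=\widehat BE^{-1}\widehat B' .
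$$

\begin{proposition}\label{prop:groups}
(a) If the joint likelihood satisfies (LC) and $\C$ is admissible, the maximum of $m$ is attained, and every local maximizer has $\rank(W-L)\le q$.

(b) The multivariate regression model satisfies (LC), and its only local maximizer on $\C_L$ is
$$
\widehat W=L+A^{1/2}\left\{\frac{\nu-q}{q}A^{-1/2}\Psi A^{-1/2}-I_p\right\}_+A^{1/2}.
$$
\end{proposition}

If $\widehat B$ is a large multiple of a matrix of full rank, the update in (b) has rank $\min\{p,q\}$, so the bound in (a) is sharp. Part (a) is reminiscent of the bound of \citet{lindsay} on the support of a nonparametric mixing distribution, and of the sparsity of diagonal type II ML estimates in normal models \citep{wr}. Eigenvalue truncation as in (b) is familiar from normal variance components \citep{aao,tfb}.

For $q=1$, part (b) becomes
\begin{equation}\label{eq:onesided}
\widehat W=L+a\,\widehat\beta\widehat\beta',\qquad a=\max\left\{0,\frac{\nu-1}{\SSE}-\frac1{\widehat\beta'A^{-1}\widehat\beta}\right\},
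\end{equation}
and the choice $L=n(X'X)^{-1}$ gives \eqref{eq:pb}.

\section{Incorporating an upper bound}\label{sec:upper}

Knowledge that some effects cannot be large can be expressed by the class $L\preceq W\preceq U$, over which \citet{leamer} bounded the posterior mean. Proposition~\ref{prop:path} covers this class for any likelihood satisfying (LC). For the normal linear model, that is, the regression model of Section~\ref{sec:groups} with $q=1$, one scalar equation suffices. No commutativity among $L$, $U$ and $X'X$ is needed.

Let $\Delta=U-L\succ0$ and $T=\SSE+\widehat\beta'A^{-1}\widehat\beta$. For $t\in[0,1]$, define
$$
x_t=\Delta(\Delta+tA)^{-1}\widehat\beta,\qquad P(t)=\widehat\beta'A^{-1}x_t,\qquad Q(t)=x_t'\Delta^{-1}x_t .
$$

\begin{proposition}\label{prop:upper}
In the normal linear model, $m$ has a unique maximizer on $\{W:L\preceq W\preceq U\}$. It is given by \eqref{eq:onesided} if $a\,\widehat\beta'\Delta^{-1}\widehat\beta\le1$. Otherwise it is
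$$
\widehat W=L+x_tx_t'/Q(t),
$$
where $t$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:root}
(1-t)\,Q(t)\left\{\nu-T/P(t)\right\}=T-P(t).
\end{equation}
\end{proposition}

An active upper bound therefore changes the direction of inflation as well as its size. The least squares estimate is replaced by a ridge estimate, which is shrunk most in the directions where the two bounds are closest.

\section{Conclusions}\label{sec:conc}

The rank-one solution of \citet{pb} extends exactly to integrable log-concave likelihoods and to a broad family of restrictions. Its global computation reduces to a scalar search over convex problems. Under a sufficiently vague lower bound alone, it is the unique solution of an equation of the same form as in the normal case. The proximity to BIC also extends, with an explicit correction and a finite-sample error bound.

In general the solution is no longer available in closed form, although the explicit matrix $\widetilde W$ of Proposition~\ref{prop:bic} is nearly optimal when $\varepsilon$ is small. We have not optimized the constant 100 in Proposition~\ref{prop:main}(c), and we do not know whether Proposition~\ref{prop:path} has an analogue for $q>1$.

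\appendix
\section*{Supplementary material: proofs}

We use three published results.
\begin{itemize}
\item[(F1)] Marginals of integrable log-concave functions are log-concave \citep{prekopa}.
\item[(F2)] A function satisfying (LC) is bounded by $c_1e^{-c_2\lVert\theta\rVert}$ for some $c_1,c_2>0$ \citep[Lemma 2.2.1]{bgvv}.
\item[(F3)] Let $\theta$ have density proportional to $\ell(\theta)e^{-\lVert\theta\rVert^2/2}$, with $\ell$ satisfying (LC), and let $\Sigma$ be its covariance matrix. Then $\Var f(\theta)\le\lambda_{\max}(\Sigma)^{1/2}\,\E\lVert\nabla f(\theta)\rVert^2$ for all locally Lipschitz $f$ for which the right side is finite \citep[Theorem 1.3]{klartag}.
\end{itemize}
By (F2), $m$ is smooth on the positive definite matrices and can be differentiated under the integral sign. We also need a strict version of the covariance inequality of \citet{bl}.

\begin{lemma}\label{lem:cov}
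Under (LC), $0\prec\Sigma_W\prec W$ for every $W\succ0$.
\end{lemma}

\noindent\emph{Proof.} The posterior has a density, so $\Sigma_W\succ0$. By a linear change of variables, it suffices to take $W=I_p$ and show that the first coordinate has posterior variance less than one. Its density is $k(t)\phi(t)$, where $k$ is integrable and, by (F1), log-concave. Let $c$ be its mean, and put $r(t)=k(t)\phi(t)-\phi(t-c)$. Then $\int r=\int tr=0$. The function $r$ does not vanish almost everywhere, since $e^{ct}$ is not integrable.

The ratio $k(t)\phi(t)/\phi(t-c)$ is log-concave, so $\{r>0\}$ is an interval. Because $\int r=0$, the interval has positive length and is not $\R$. If it were a half-line with endpoint $t_1$, then $(t-t_1)r(t)$ would have constant sign and zero integral, which is impossible. So it has finite endpoints $t_1<t_2$, and the variance minus one equals
$$
\int t^2r(t)\dd t=\int(t-t_1)(t-t_2)\,r(t)\dd t<0. \qquad\square
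$$

\subsection*{Proof of Propositions \ref{prop:main}(a) and \ref{prop:groups}(a)}

We treat general $q$. We have $0<m(W)\le Z|2\pi W|^{-q/2}$, and $|W|\ge\lambda_{\max}(W)\lambda_{\min}(L)^{p-1}$ on $\C_L$. Hence $\{W\in\C:m(W)\ge c\}$ is compact for each $c>0$, and the maximum is attained.

Let $\mu_j$ and $\Sigma_j$ be the posterior mean and covariance matrix of $\theta_j$. The derivative of $\log m$ in a symmetric direction $H$ is $\tr(G_WH)/2$, where
\begin{equation}\label{eq:grad}
G_W=W^{-1}\sum_{j=1}^q(\Sigma_j+\mu_j\mu_j'-W)\,W^{-1}.
\end{equation}
Lemma~\ref{lem:cov}, applied on $\R^{pq}$ with prior covariance $I_q\otimes W$, gives $\Sigma_j\prec W$ for all $j$.

Suppose that $W\in\C$ and $\rank(W-L)>q$. The range of $W-L$ then contains some $x\ne0$ with $x'W^{-1}\mu_j=0$ for all $j$, and \eqref{eq:grad} gives $x'G_Wx<0$. For small $t>0$ we have $L\preceq W-txx'\preceq W$, so $W-txx'\in\C$. The derivative of $\log m(W-txx')$ at $t=0$ is $-x'G_Wx/2>0$, so $W$ is not a local maximizer. \hfill$\square$

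\subsection*{Proof of Proposition \ref{prop:main}(b)}

Call $W\in\C_L$ \emph{stationary} if $\tr\{G_W(W_1-W)\}\le0$ for all $W_1\in\C_L$. Local maximizers are stationary. Taking $W_1=W+xx'$ and $W_1=L$ shows that stationarity implies
\begin{equation}\label{eq:kkt}
G_W\preceq0,\qquad G_W(W-L)=0,
\end{equation}
and the converse is immediate. We show that, for $q=1$, \eqref{eq:kkt} is equivalent to \eqref{eq:fixed}.

Drop the subscripts, and put $V=W+\Gamma$ and $s=b'(L+\Gamma)^{-1}b$. The definitions give $\Sigma=W-WV^{-1}W$ and $\mu=WV^{-1}b$. Hence $G=V^{-1}bb'V^{-1}-V^{-1}$, and \eqref{eq:kkt} becomes
$$
b'V^{-1}b\le1,\qquad W-L=bb'V^{-1}(W-L).
$$
If $b=0$, these conditions and \eqref{eq:fixed} both say that $W=L$. If $b\neq0$, the second condition says that $W=L+cbb'$ for some $c\ge0$, with $b'V^{-1}b=1$ if $c>0$. For such $W$, the Sherman--Morrison formula gives $b'V^{-1}b=s/(1+cs)$. The two conditions therefore hold exactly when $c=\max\{0,1-1/s\}$. \hfill$\square$

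\subsection*{Proof of Proposition \ref{prop:main}(c)}

We show that every stationary point is a strict local maximum, and deduce that there is only one. This strategy is classical for unconstrained likelihoods \citep{mss}. We handle the constraint through the ascent property of EM, as analyzed by \citet{wu}.

\emph{Step 1: at a stationary point, $\Sigma_W\prec W/4$.} Change coordinates linearly so that $W=I_p$. Since $L\preceq I_p$, the hypotheses give $S\preceq I_p/100$ and $\tr S\le1$. By \eqref{eq:grad} and \eqref{eq:kkt},
\begin{equation}\label{eq:second}
\Sigma+\mu\mu'\preceq I_p .
\end{equation}
Let $\E_0$ denote expectation under $\ell/Z$, and put $h(x)=\E_0\exp(-\lVert\theta-x\rVert^2/2)$. This function is log-concave by (F1), and $\nabla\log h(0)=\mu$ has norm at most one. Jensen's inequality gives $h(\bar\theta)\ge e^{-\tr S/2}\ge e^{-1/2}$. Write $\bar\theta=\lVert\bar\theta\rVert u$ with $u$ a unit vector. The concave function $r\mapsto\log h(ru)$ has slope at most one for $r\ge0$, so
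\begin{equation}\label{eq:hlower}
h(ru)\ge\exp\{-1/2-(\lVert\bar\theta\rVert-r)\},\qquad0\le r\le\lVert\bar\theta\rVert .
\end{equation}

Suppose that $\lVert\bar\theta\rVert\ge5/2$, and take $r=\lVert\bar\theta\rVert-5/2$. Then $h(ru)\ge e^{-3}>0.049$. On the other hand, $\zeta=u'(\theta-\bar\theta)$ has mean zero and variance at most $1/100$ under $\ell/Z$. The second derivative of $e^{-t^2/2}$ is at most $2e^{-3/2}<1/2$, so Taylor's theorem gives
$$
h(ru)\le\E_0\,e^{-(5/2+\zeta)^2/2}\le e^{-25/8}+1/400<0.047 .
$$
This contradiction shows that $\lVert\bar\theta\rVert<5/2$, and \eqref{eq:hlower} then gives $h(0)\ge e^{-3}$. The posterior density is at most $\ell/\{Zh(0)\}$. Therefore
$$
\Sigma\preceq\E\{(\theta-\bar\theta)(\theta-\bar\theta)'\mid Y\}\preceq e^3S\prec I_p/4 .
$$

\emph{Step 2: near a stationary point, $\log m$ is strictly concave in $\Pi=W^{-1}$.} Up to a constant, $\log m=\frac12\log|\Pi|+\log\int\ell(\theta)e^{-\theta'\Pi\theta/2}\dd\theta$. In the coordinates of Step 1, its second derivative at $\Pi=I_p$ in a symmetric direction $H\ne0$ is
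$$
-\tfrac12\tr H^2+\tfrac14\Var(\theta'H\theta\mid Y).
$$
By (F3), \eqref{eq:second} and Step 1,
$$
\Var(\theta'H\theta\mid Y)\le4\lambda_{\max}(\Sigma)^{1/2}\tr\{H^2(\Sigma+\mu\mu')\}<2\tr H^2 .
$$
The Hessian is thus negative definite at the stationary point, and hence nearby. Inversion is a diffeomorphism that maps $\C_L$ onto the convex set $\{0\prec\Pi\preceq L^{-1}\}$, so first-order stationarity means the same in either parametrization. Consequently, each stationary $W_\ast$ has a compact neighborhood $\mathcal B$ in $\C_L$ in which it is the only stationary point and the only maximizer of $m$.

\emph{Step 3: EM.} For $W\in\C_L$, let
$$
\mathcal Q_W(W_1)=-\tfrac12\log|W_1|-\tfrac12\tr\{W_1^{-1}(\Sigma_W+\mu_W\mu_W')\}.
$$
This is strictly concave in $W_1^{-1}$, and its gradient in $W_1$ is $\frac12W_1^{-1}(\Sigma_W+\mu_W\mu_W'-W_1)W_1^{-1}$. In coordinates where $L=I_p$ and $\Sigma_W+\mu_W\mu_W'$ is diagonal, one sees that this gradient satisfies the conditions \eqref{eq:kkt} at $W_1=\mathcal T(W)$. So $\mathcal T(W)$ is the unique stationary point, and the unique maximizer, of $\mathcal Q_W$ on $\C_L$.

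At $W_1=W$ the gradient is $G_W/2$. Hence the fixed points of the continuous map $\mathcal T$ are exactly the stationary points of $m$. Jensen's inequality gives
$$
\log m(W_1)-\log m(W)\ge\mathcal Q_W(W_1)-\mathcal Q_W(W),
$$
so $m(\mathcal T(W))>m(W)$ unless $W$ is stationary. Each orbit of $\mathcal T$ therefore stays in a compact set, and $m$ converges along it. Any limit point $W$ satisfies $m(\mathcal T(W))=m(W)$, and so is stationary.

\emph{Step 4: uniqueness.} Take $W_\ast$ and $\mathcal B$ as in Step 2. Choose $\mathcal B_1\subset\mathcal B$, open in $\C_L$, with $W_\ast\in\mathcal B_1$ and $\mathcal T(\mathcal B_1)\subset\mathcal B$. By compactness, $m\le c$ on $\mathcal B\setminus\mathcal B_1$ for some $c<m(W_\ast)$. The open neighborhood $\mathcal O=\{W\in\mathcal B_1:m(W)>c\}$ of $W_\ast$ is then mapped into itself by $\mathcal T$. An orbit that enters $\mathcal O$ has $W_\ast$ as its only limit point, and converges to it.

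Thus the set of starting points whose orbits converge to $W_\ast$ is $\bigcup_{k\ge0}\mathcal T^{-k}(\mathcal O)$, which is open and nonempty. These sets are disjoint for different $W_\ast$. They cover $\C_L$, because every orbit has a stationary limit point. Since $\C_L$ is connected, there is exactly one stationary point and every orbit converges to it. It is the global maximizer, which exists by part (a), and it is the only solution of \eqref{eq:fixed} by the equivalence proved in part (b). \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:path}}

(a) The set $K$ is closed and symmetric, and contains $0$. If $v_0,v_1\in K$ and $v=(v_0+v_1)/2$, then $vv'\preceq(v_0v_0'+v_1v_1')/2$. Admissibility gives $v\in K$, so $K$ is convex.

Put $\psi(x,z)=\phi(z)\int\ell(\theta)N_p(\theta\mid x,L)\dd\theta$. This function is positive, continuous and log-concave on $\R^{p+1}$, and $1/\rho(v)$ is its integral along the ray $z\mapsto z(v,1)$. Convexity of $\rho$ is therefore an instance of the theorem of \citet{busemann} and \citet{ball}. We reproduce their argument to make clear that $\psi$ need not be even.

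Let $v_0,v_1\in\R^p$ have midpoint $v$, and put $f_i(z)=\psi(zv_i,z)$ and $f(z)=\psi(zv,z)$. Let $z_i(u)$, $0<u<1$, be the quantile function of the density $\rho(v_i)f_i$ on $(0,\infty)$. With a dot denoting the derivative in $u$, we have $f_i(z_i)\dot z_i=1/\rho(v_i)$. Put $z=2z_0z_1/(z_0+z_1)$ and $\lambda=z_0/(z_0+z_1)$. Then $z$ increases from $0$ to $\infty$, and
$$
z\,(v,1)=(1-\lambda)z_0\,(v_0,1)+\lambda z_1\,(v_1,1),\qquad\dot z=2\{(1-\lambda)^2\dot z_0+\lambda^2\dot z_1\}.
$$
Log-concavity and the inequalities between weighted arithmetic, geometric and harmonic means give
\begin{align*}
f(z)\dot z&\ge2f_0(z_0)^{1-\lambda}f_1(z_1)^\lambda\,\{(1-\lambda)\dot z_0\}^{1-\lambda}\{\lambda\dot z_1\}^\lambda\\
&=2\left\{\frac{1-\lambda}{\rho(v_0)}\right\}^{1-\lambda}\left\{\frac{\lambda}{\rho(v_1)}\right\}^{\lambda}\ge\frac2{\rho(v_0)+\rho(v_1)} .
\end{align*}
Integrating over $u$ yields $\rho(v)\le\{\rho(v_0)+\rho(v_1)\}/2$. Since $\rho$ is continuous, it is convex.

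Next, $\rho(v)\ge1/m(L+vv')\to\infty$ as $\lVert v\rVert\to\infty$. Also, $\rho$ is real analytic. Indeed, the integrand in \eqref{eq:rho} is an entire function of $v\in\mathbb C^p$, and its modulus is at most a constant times $\ell(\theta)e^{-z^2/4}$ when $(\mathrm{Im}\,v)'L^{-1}(\mathrm{Im}\,v)<1/2$. If $\rho$ were affine on a segment, it would be affine on the whole line through that segment, and could not tend to infinity in both directions. So $\rho$ is strictly convex. The objective $F_\alpha(v)=(1-\alpha)^2\rho(v)+\alpha^2\rho(-v)$ is then strictly convex and tends to infinity, so it has a unique minimizer on $K$.

(b) Let $\alpha(v)=\rho(v)/\{\rho(v)+\rho(-v)\}$. Completing the square in $\alpha$ gives
\begin{equation}\label{eq:square}
F_\alpha(v)=\frac1{m(L+vv')}\left[1+\frac{\{\alpha-\alpha(v)\}^2}{\alpha(v)\{1-\alpha(v)\}}\right].
\end{equation}
By Proposition~\ref{prop:main}(a), a local maximizer can be written as $L+vv'$. Choose the sign of $v$ so that $\alpha=\alpha(v)\in(0,1/2]$. For $u\in K$ near $v$,
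$$
F_\alpha(u)\ge1/m(L+uu')\ge1/m(L+vv')=F_\alpha(v).
$$
So $v$ is a local minimizer of the convex function $F_\alpha$ on $K$, and $v=v_\alpha$.

(c) Take $v$ and $\alpha$ as in (b) for a global maximizer. Write $\alpha=t^2/2$ with $0<t\le1$, and let $j=\lfloor Jt\rfloor$. Then $0\le\alpha-\alpha_j\le t/J$ and $\alpha(1-\alpha)\ge t^2/4$. Using \eqref{eq:square} twice,
$$
\frac1{m(W_{\alpha_j})}\le F_{\alpha_j}(v_{\alpha_j})\le F_{\alpha_j}(v)\le\frac{1+4/J^2}{m(L+vv')}. \qquad\square
$$

\subsection*{Proof of Proposition \ref{prop:bic}}

The substitution $\theta\mapsto L^{-1/2}\theta$ reduces the claims to the case $L=I_p$, where $d=\lVert\bar\theta\rVert$ and $\varepsilon=\tr S$. Let $h(\theta)=\exp\{\chi(\lVert\theta\rVert^2)/2\}$. It equals $e^{r^2/2}$ if $r=\lVert\theta\rVert\le1$, and $\sqrt e\,r$ otherwise. Thus $h\ge1$, and $h$ is convex and $\sqrt e$-Lipschitz. If $W\succeq I_p$ has largest eigenvalue $w$, then
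\begin{equation}\label{eq:point}
(2\pi)^{p/2}N_p(\theta\mid0_p,W)\le w^{-1/2}e^{-\lVert\theta\rVert^2/(2w)}\le1/h(\theta),
\end{equation}
where the last step maximizes over $w\ge1$. Equality holds throughout when $\theta=\bar\theta$ and $W=\widetilde W$.

Let $h_0=h(\bar\theta)$ and $m_0=Z(2\pi)^{-p/2}/h_0$. In the identity
$$
\frac{h_0}h=1-\frac{h-h_0}{h_0}+\frac{(h-h_0)^2}{h\,h_0},
$$
take expectations under $\ell/Z$. Convexity gives $\E_0h\ge h_0$, and the last term is at most $e\lVert\theta-\bar\theta\rVert^2$. With \eqref{eq:point}, this gives $m(W)\le m_0(1+e\varepsilon)$ for all $W\succeq I_p$. In the other direction, Jensen's inequality gives
$$
m(W)\ge Z\,N_p(\bar\theta\mid0_p,W)\,e^{-\tr(W^{-1}S)/2}\ge Z\,N_p(\bar\theta\mid0_p,W)\,e^{-\varepsilon/2}.
$$
Taking $W=\widetilde W$, we obtain $m_0e^{-\varepsilon/2}\le m(\widetilde W)\le m(\widehat W)\le m_0(1+e\varepsilon)$. This proves \eqref{eq:bic} for both matrices. Taking $W=I_p$ in the lower bound and combining it with \eqref{eq:bic} proves \eqref{eq:lb}. \hfill$\square$

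\subsection*{Proof of Proposition \ref{prop:score}}

For any $W\succ0$, the joint posterior density $f$ of $(\beta_0,\beta)$ is smooth, positive and log-concave. It is unimodal along each coordinate line, so $\int|\partial f/\partial\beta_j|\dd\beta_j=2\max_{\beta_j}f$. By (F2), this is integrable in the other coordinates. Fubini's theorem then gives $\E(\nabla_\beta\log f\mid Y)=0$, that is, $\E\{X'(Y-\eta)\mid Y\}=W^{-1}\mu_W$. Hence
$$
\left\lVert\E\{\mathsf P_X(Y-\eta)\mid Y\}\right\rVert^2=\mu_W'W^{-1}LW^{-1}\mu_W/g .
$$
At $W=L$, this is $\lVert X\mu_L\rVert^2/g^2$. At $W=\widehat W$, it is at most $\mu_W'W^{-1}\mu_W/g$. This is less than $1/g$, because \eqref{eq:kkt} gives $\mu_W\mu_W'\preceq W-\Sigma_W\prec W$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:groups}(b)}

In terms of the lower triangular factor $\Lambda$, the prior on $\Omega$ is proportional to $\prod_j\Lambda_{jj}^{-j}\dd\Lambda$. Let $Y_\perp$ be the residual of $Y$ on $X_0$. After integrating out $B_0$, the likelihood of $\Theta=B\Lambda$ is proportional to
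$$
\int\prod_{j=1}^q\Lambda_{jj}^{\nu-j}\exp\left(-\tfrac12\lVert Y_\perp\Lambda-X\Theta\rVert_F^2\right)\dd\Lambda .
$$
The rank assumption implies $\nu\ge p+q$ and makes the integrand log-concave and integrable in $(\Lambda,\Theta)$. So (LC) holds.

Let $V=W+(X'X)^{-1}$. The usual normal and inverse Wishart integrals give
\begin{equation}\label{eq:normal}
m(W)\propto|V|^{-q/2}\,|E+\widehat B'V^{-1}\widehat B|^{-\nu/2}\propto|V|^{(\nu-q)/2}\,|V+\Psi|^{-\nu/2}.
\end{equation}
Change coordinates so that $A=I_p$. Then $W-L=V-I_p$ and $G_W=(\nu-q)V^{-1}-\nu(V+\Psi)^{-1}$. At a local maximizer, \eqref{eq:kkt} and its transpose show that $G_W$ commutes with $V$. Hence $(V+\Psi)^{-1}$ commutes with $V$, and so does $\Psi$.

Let $v_i\ge1$ and $\psi_i$ be the eigenvalues of $V$ and $\Psi$ in a common orthonormal basis. Condition \eqref{eq:kkt} says that $qv_i\ge(\nu-q)\psi_i$, with equality if $v_i>1$. So $v_i=\max\{1,(\nu-q)\psi_i/q\}$, which is the stated formula. A maximizer exists by part (a). \hfill$\square$

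\subsection*{Proof of Proposition \ref{prop:upper}}

We have $L+vv'\preceq U$ if and only if $v'\Delta^{-1}v\le1$. If $a\,\widehat\beta'\Delta^{-1}\widehat\beta\le1$, the unique maximizer \eqref{eq:onesided} on $\C_L$ is feasible, and we are done.

Suppose that $a\,\widehat\beta'\Delta^{-1}\widehat\beta>1$. By Proposition~\ref{prop:main}(a), a maximizer exists, and any maximizer has the form $W=L+vv'$. If $v'\Delta^{-1}v<1$, then $W\prec U$, so $W$ is a local maximizer on $\C_L$. By Proposition~\ref{prop:groups}(b) it equals \eqref{eq:onesided}, which is infeasible. Hence $v'\Delta^{-1}v=1$.

Choose coordinates in which $A=I_p$ and $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_p)$. Put $r=1+\lVert v\rVert^2$, $k=\widehat\beta'v$ and $w=Tr-k^2>0$. By \eqref{eq:normal}, $2\log m=(\nu-1)\log r-\nu\log w$ up to a constant. There is a Lagrange multiplier $\kappa\ge0$ such that
$$
\frac{\nu-1}r\,v-\frac\nu w\,(Tv-k\widehat\beta)=\kappa\,\Delta^{-1}v .
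$$
The inner product with $v$ gives $1+\kappa=\nu T/w-(\nu-1)/r$. With $t=\kappa/(1+\kappa)\in[0,1)$ and $\gamma=\nu k(1-t)/w$, the Lagrange equation becomes
$$
\gamma\widehat\beta=v+t\Delta^{-1}v .
$$
Thus $v=\gamma x_t$. Writing $P$ and $Q$ for $P(t)$ and $Q(t)$, we obtain $\gamma^2=1/Q$ and $k=\gamma P$, and the definition of $\gamma$ gives $w=\nu(1-t)P$. The inner product of the last display with $v$ gives $r=1-t+P/Q$. Substituting these values in $w=Tr-k^2$ yields \eqref{eq:root}.

It remains to prove that the root is unique. The functions
$$
P(t)=\sum_i\frac{\delta_i\widehat\beta_i^2}{\delta_i+t},\qquad Q(t)=\sum_i\frac{\delta_i\widehat\beta_i^2}{(\delta_i+t)^2}
$$
are positive and strictly decreasing. The right side of \eqref{eq:root} therefore increases from $\SSE>0$. The three factors on the left side are decreasing, so the left side is positive on an initial interval, decreases there, and is nonpositive afterwards. There is thus at most one root. At $t=0$ the left side is $\SSE\cdot a\,\widehat\beta'\Delta^{-1}\widehat\beta>\SSE$, so the root is positive. It determines $vv'=x_tx_t'/Q(t)$, and hence the maximizer. \hfill$\square$

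\end{document}
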